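# LIMITATIONS ON INDUCTIVE LEARNING IN THREE GUESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a simpler proof of Dietterich's upper bound on the number of Boolean concepts that one algorithm can reliably learn from $m$ examples. We use the algorithm to draw a concept at random, by guessing a sample, its labels, and the algorithm's mistakes. The three guesses supply the three factors of the bound, and the theorem follows because probabilities sum to one. The same argument covers randomized algorithms that choose their own examples.

## INTRODUCTION

Why can a learning algorithm succeed on only a few concepts? How little is needed to prove it? Dietterich (1989) answered the first question with a bound on the number of concepts that any algorithm can learn *frequently approximately correctly* (FAC). His proof counts the successful pairs of a training set and a concept in two ways. Almuallim and Dietterich (1992) extended the bound and gave algorithms that approach it.

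This paper takes up the second question. We show that an algorithm that learns a concept well lets us guess that concept *exactly*, from no data at all, with a certain probability $p$. At most $1/p$ concepts can have this property.

The ingredients have precedents. Running a learner on made-up labels goes back to Benedek and Itai (1991). The closest construction is that of Hopkins, Kane, Lovett, and Mahajan (2024), who use it to obtain a "fractional cover," a random hypothesis with a guaranteed chance of being near the target. Specifying data by a hypothesis and a list of exceptions is familiar from minimum description length learning (Quinlan and Rivest, 1989), and our last step is the one behind Kraft's inequality. The contribution here is to combine these ideas so that they give Dietterich's bound exactly. The proof uses no result from any of these papers.

We first fix the notation and prove the bound. Then we compare the proof with earlier ones and record an extension and a corollary.

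## NOTATION

Let $U=\{0,1\}^n$. A *concept* is a subset of $U$, and $\oplus$ denotes symmetric difference. Fix an integer $0\le m\le 2^n$ and real numbers $\epsilon\ge 0$ and $0\le\delta<1$.

A *training set* is a pair $(X,Y)$, where $X\subseteq U$ has $m$ points and $Y\subseteq X$ holds those labeled positive. A *learning algorithm* $A$ maps each training set to a concept $A(X,Y)$, which need not agree with the labels. (If an algorithm sometimes gives up, let it return the empty set instead. This can only help it.)

Call $X$ *good for* a concept $h$ if
$$|h\oplus A(X,h\cap X)|\le \epsilon 2^n .$$
The algorithm *FAC-learns* $h$ if at least a fraction $1-\delta$ of the $m$-point sets are good for $h$. We write $F_A(m,\epsilon,\delta)$ for the number of such concepts. Finally,
$$B=\sum_{i=0}^{\lfloor\epsilon 2^n\rfloor}\binom{2^n-m}{i}$$
is the number of ways to choose at most $\epsilon 2^n$ points outside a given $m$-point set. As usual, $\binom{a}{i}=0$ when $i>a$.

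## AN UPPER BOUND

**Theorem 1** (Dietterich, 1989) *Every learning algorithm $A$ satisfies*
$$F_A(m,\epsilon,\delta)\le\frac{2^m B}{1-\delta}.$$

**Proof:**

Make three guesses in turn, each uniformly at random:

1. a set $X\subseteq U$ of $m$ points;
2. a set $Y\subseteq X$;
3. a set $E\subseteq U\setminus X$ of at most $\epsilon 2^n$ points.

Output the concept that agrees with $Y$ on $X$ and with $A(X,Y)\oplus E$ elsewhere.

Suppose $A$ FAC-learns $h$. With probability at least $1-\delta$, the set $X$ is good for $h$. Given any such $X$, we have $Y=h\cap X$ with probability $2^{-m}$. The set of mistakes $(h\oplus A(X,Y))\setminus X$ then has at most $\epsilon 2^n$ points, so $E$ equals it with probability $1/B$. When all three events occur, the output is $h$.

Thus each FAC-learned concept is output with probability at least $(1-\delta)/(2^mB)$, and these probabilities sum to at most one. $\square$

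This is the full statement of Dietterich's Theorem 1. His hypothesis $m\le(1-\epsilon)2^n$ serves only to keep the binomial coefficients defined, so our convention makes it unnecessary. In the case he studied experimentally, $n=3$, $m=4$, $\epsilon=\frac18$, and $\delta=\frac1{10}$. Each learned concept then has probability at least $\frac9{10}\cdot\frac1{16}\cdot\frac15=\frac9{800}$, which leaves room for 88 of them.

It is useful to compare this proof with the two standard routes to the bound.

- **Counting wins.** Dietterich bounds the number of concepts that "win" on one training set and multiplies by the number $\binom{2^n}{m}2^m$ of training sets. He then regroups the wins by concept, finds the number that each learned concept needs, divides, and cancels $\binom{2^n}{m}$.

- **No free lunch.** One can instead draw the target uniformly, as in Wolpert (1996); see Ebtekar, Hutter, and Sutherland (2026) for a recent account. One shows that the errors outside the sample are independent fair bits, so that their number is binomial. One then exchanges the averages over target and sample, applies Markov's inequality, and rescales by $2^{2^n}$. Montañez (2017) gives bounds of this kind for search problems.

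Both routes first hold the sample fixed while the target varies. They must then change viewpoint, because FAC learning is defined with the target fixed while the sample varies. Our proof holds one target fixed until its last sentence and applies the definition as it stands. It needs no total of wins, no distribution of errors, no exchange of averages, and no cancellation. The earlier arguments are already short, and the underlying inequality is the same: expanding our sum of probabilities recovers the count of wins. The saving lies in not having to carry out that count. (The comparison is with these two routes. We have not examined the proof of the 1992 extension.)

Because the target is fixed, the argument also works when the sample depends on the target. Consider an algorithm that draws a random seed independently of the target, requests the labels of at most $m$ points, and returns a concept. Each request may depend on the seed and on earlier answers. This includes sampling from any fixed distribution, with or without replacement, since the seed can hold the sample points.

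**Theorem 2** *For any such algorithm, there are at most $2^mB/(1-\delta)$ targets $h$ on which its output $\hat h$ satisfies $|h\oplus\hat h|\le\epsilon2^n$ with probability at least $1-\delta$.*

**Proof:**

By remembering answers and adding idle requests, we may assume that the algorithm always asks about exactly $m$ distinct points. Replace the first guess by a draw of the seed. Replace the second by running the algorithm and answering each request with a fresh fair coin. Let $X$ be the points requested, $Y$ those answered positively, and $\hat h$ the concept returned. Guess $E$ as before, and output the concept that agrees with $Y$ on $X$ and with $\hat h\oplus E$ elsewhere.

Fix a target $h$ as in the statement. With probability at least $1-\delta$, the seed is one for which truthful answers about $h$ lead to success. Given any such seed, all $m$ coins answer truthfully with probability $2^{-m}$. Then $E=(h\oplus\hat h)\setminus X$ with probability $1/B$. So $h$ is output with probability at least $(1-\delta)/(2^mB)$, and again these probabilities sum to at most one. $\square$

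For large $n$, Dietterich turns from Theorem 1 to a lower bound for distribution-free learning. In fact, Theorem 1 remains informative there. We use the standard inequality of Hoeffding (1963): for $r\ge1$ and $t\ge0$, the probability that $r$ independent fair coins show at most $r/2-t$ heads is at most $e^{-2t^2/r}$.

**Corollary 1** *Let $r=2^n-m$. If $r\ge1$ and $\epsilon2^n\le r/2$, then*
$$\frac{F_A(m,\epsilon,\delta)}{2^{2^n}}\le\frac1{1-\delta}\exp\left(-\frac{(r-\epsilon2^{n+1})^2}{2r}\right).$$

**Proof:**

By Theorem 1, the left side is at most $2^{-r}B/(1-\delta)$. The number $2^{-r}B$ is the probability that $r$ fair coins show at most $\epsilon2^n$ heads. Take $t=r/2-\epsilon2^n$. $\square$

## IMPLICATIONS

First, each factor of the bound is the price of one guess. We pay $1/(1-\delta)$ for a good sample, $2^m$ for its labels, and $B$ for the remaining mistakes.

Second, the proof exhibits the bias of an algorithm as an explicit probability distribution over concepts. Every concept that the algorithm learns takes up at least a fixed share of this distribution. By Theorem 2, this remains true if the algorithm uses randomness or selects its own examples.

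Third, the limitation is severe even for large samples. If $\epsilon=\frac18$ and the algorithm sees half of $U$, Corollary 1 shows that it FAC-learns at most a fraction $e^{-2^n/16}/(1-\delta)$ of all concepts.

The proof also shows where a sharper bound might come from. One would have to show that the three guesses often produce a concept that the algorithm does not learn, or that they produce the learned concepts more often than our estimate says.
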